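# Gradient Flow and Gradient Descent in Training Single ReLU Neurons: A Smoothness Threshold for Transferring Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a global convergence theorem for gradient flow yields an efficient algorithm, and show that the answer changes between a Lipschitz gradient and a Hölder Hessian. First, we construct training problems for one ReLU neuron on which gradient flow becomes nearly optimal in polynomial time from every initialization in an exponentially large ball. No polynomial-time algorithm achieves a comparable loss unless NP = RP. This holds for finite training sets, and also for losses with a Lipschitz gradient. Second, we prove that if the Hessian is Hölder continuous, the same guarantee for the flow implies that plain gradient descent succeeds in polynomially many steps. The iterates do not need to stay close to the flow.

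## 1 Introduction

Many convergence theorems for neural networks are proved for gradient flow, and the single ReLU neuron is a standard test case (Yehudai and Shamir 2020). Lee, Sim, and Ye (2022) obtained exponential rates for its magnitude and angle under spherically symmetric data. They also showed that a scalar solution $g(e^{-ct})$ has the discrete counterpart $g((1-c\eta)^k)$, and argued from this that an analysis of the flow suffices. We study that principle in general: does fast global convergence of the flow make training easy?

Existing transfer theorems need more than a rate. Elkabetz and Cohen (2021) bound the distance between flow and descent by a quantity exponential in the negative curvature met along the trajectory. They also give an example in which tracking requires exponentially small steps. De Sa et al. (2022) turn a rate into a Lyapunov function, but must assume that this function is regular.

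On the negative side, solving a Lipschitz differential equation is PSPACE-complete (Kawamura 2010), and online gradient descent can encode PSPACE computations (Chatziafratis, Roughgarden, and Wang 2019). Such results concern a particular trajectory, and leave an algorithm free to reach the same loss by another route. Conversely, fitting one ReLU is NP-hard (Goel et al. 2021), and finding very accurate stationary points is CLS-complete (Fearnley et al. 2021), but these results give no fast convergence of the flow. To our knowledge, it was not known whether a training problem can be hard for every algorithm and yet be solved quickly by the flow wherever it starts.

Our contributions are as follows.

- We construct single-neuron problems that gradient flow solves in polynomial time from every initialization of norm up to $2^\nu$, where $\nu$ is the size parameter. No efficient algorithm solves them unless NP = RP (Theorem 3.1).
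- We show that this persists when the gradient is Lipschitz with a polynomial constant.
- We prove that a Hölder Hessian, with any fixed exponent, restores the transfer to gradient descent (Theorem 4.1). The bound is dimension-free and applies to any model.

## 2 Preliminaries

**Notation.** We write $\sigma(t)=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $[P]$ for the indicator of $P$. The integer $\nu$ is always larger than a suitable absolute constant. The symbol poly denotes a quantity bounded by a fixed polynomial in $\nu$, and $C$ denotes an absolute constant.

**Data distribution.** A *sample* is a rational label $y$ together with an input $x$. The input is either a fixed rational vector or uniformly distributed on a segment with rational endpoints. We identify $x$ with the linear form $w\mapsto w^\top x$.

**Training detail.** The model is $\sigma(w^\top x)$, without bias, and
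$$L(w)=\frac12\sum_i \mathbb E\big(\sigma(w^\top x_i)-y_i\big)^2,\qquad L_*=\inf L .$$
Dividing by the number of samples gives a population loss, and changes times and loss gaps by a polynomial factor. Up to additive constants, a linear form $\ell$ produces the following terms.

| Samples | Contribution to $L$ |
|---|---|
| $(\ell,-y)$ | $\frac12\sigma(\ell)^2+y\,\sigma(\ell)$ |
| $(\ell,y),\ (-\ell,-y)$ | $\frac12(\ell-y)^2$ |
| $(\ell,y),\ (-\ell,y)$ | $\frac12\ell^2-y\lvert\ell\rvert$ |

We specify data sets by writing sums of these terms.

**Gradient method.** A gradient flow is a locally absolutely continuous solution of $\dot w\in-\partial L(w)$, where $\partial$ is the Clarke subdifferential. Our statements cover all solutions. The losses above are locally Lipschitz and semialgebraic, so $\frac{d}{dt}L=-\|\dot w\|^2$ almost everywhere (Davis et al. 2020). In particular, solutions extend to all times and
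$$\|w(t)-w(0)\|^2\le tL(w(0)).\tag{1}$$
Gradient descent is $w_{k+1}=w_k-\eta\nabla L(w_k)$.

## 3 Dynamics of gradient flow

**Theorem 3.1 (Global convergence on hard instances).** There are a polynomial $p$ and an algorithm with the following properties. Given $\nu$ and a 3-CNF formula $\Psi$ of size at most $\nu$ in $n$ variables, the algorithm constructs a data set in time $p(\nu)$. All inputs and labels have norm at most $p(\nu)$. If $\Psi$ has exactly one satisfying assignment $\chi\in\{\pm1\}^n$, then:

(a) every gradient flow with $\|w(0)\|\le2^\nu$ satisfies $L(w(t))\le L_*+1/\nu$ for all $t\ge p(\nu)$;

(b) if $L(w)\le L_*+1/100$, then the first $n$ coordinates of $w$ have signs $\chi$.

There are two versions of the data set. In the *finite version*, all inputs are fixed vectors. In the *smooth version*, $\nabla L$ is $p(\nu)$-Lipschitz on a half-space $\{a\ge1/2\}$, where $a$ is a multiple of one weight. If that weight is frozen at $a=1$, then (a) and (b) still hold and the gradient is $p(\nu)$-Lipschitz everywhere.

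**Corollary 3.2.** Unless NP = RP, no randomized polynomial-time algorithm finds a point with $L\le L_*+1/100$, with probability at least $1/2$, on all data sets of either version that satisfy (a).

*Proof.* By (b), such an algorithm would solve every uniquely satisfiable 3-CNF formula. This implies NP = RP (Valiant and Vazirani 1986). ∎

The loss has two parts. The first is a *lock* with weights $z=(\xi,h)\in\mathbb R^n\times\mathbb R$. It has a degenerate critical point at the origin, from which the descent directions lie near
$$z^*=(\chi,1).$$
Hiding a descent direction in this way goes back to Murty and Kabadi (1987). Our lock also receives a *hint* $q\in\mathbb R^{n+1}$, and an arbitrarily small hint in the direction $z^*$ destroys the critical point. The second part computes this hint repeatedly, whatever its initial state.

Formally, a lock is the loss $L_{\rm lock}$ of polynomially many samples whose inputs are linear forms in its own weights and in $q$, with polynomially bounded coefficients and labels.

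**Proposition 3.3 (Recurring hints).** There are $B\le2^{\rm poly}$ and $\Gamma\le{\rm poly}$, independent of the lock, with the following property. For any lock, one can construct in polynomial time new weights, a finite data set on them with loss $L_{\rm net}$ and polynomially bounded entries, and a linear function $q$ of the new weights, such that:

(i) $\|q\|\le4^{-\nu}\sqrt{L_{\rm net}}$ everywhere, and $L_{\rm net}(0)\le\nu^{-2}$.

(ii) There are $t_a\le{\rm poly}$ and $\kappa\in[2^{-\rm poly},2^{-\nu}]$ such that every flow of $L_{\rm lock}+L_{\rm net}$ with $\|w(0)\|\le2^\nu$ satisfies $L_{\rm net}\le\nu^{-2}$ and $\|q\|\le B\kappa$ on $[t_a,2^\nu]$.

(iii) Along each such flow, every subinterval of $[t_a,2^\nu]$ of length $\Gamma$ contains a *hint interval* $[t_1,t_1+1]$ on which
$$\|q(t)-\delta e^{-(t-t_1)}z^*\|\le2^{-\nu}\kappa\qquad\text{for some constant }\delta\in[\kappa/8,\kappa].$$

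Since the loss decreases, (i) also gives $\|q\|\le1$ along these flows at all times. Proofs omitted from this section are in Appendices A and B.

Both locks use the same cone. Let the linear forms $A_k(z)$ be
$$\pm\xi_i-h\quad(1\le i\le n),\qquad -l_1-l_2-l_3-2h\quad(\text{one for each clause}),$$
where $l_1,l_2,l_3\in\{\pm\xi_i\}$ are the literals of the clause. Put $\mathcal C=\{z:A_k(z)\le0\text{ for all }k\}$. Then $z^*\in\mathcal C$, and uniqueness of $\chi$ gives
$$z\in\mathcal C,\quad \min_i|\xi_i|>\tfrac23h\quad\Longrightarrow\quad \operatorname{sign}\xi=\chi.\tag{2}$$

### 3.1 Warm up: finite training sets

With $Y=n+1$ and $M=8nY$, define
$$L_{\rm lock}=\sum_{i=1}^n\Big(\tfrac12(\xi_i+q_i)^2-Y|\xi_i+q_i|\Big)+\tfrac12h^2+Y(n-\tfrac14)h+\sum_k\Big(\tfrac12\sigma(A_k)^2+M\sigma(A_k)\Big).$$
Let $f(z)$ be this expression at $q=0$.

**Lemma 3.4.** We have $\min f\le-1/16$, and $f(z)<0$ implies $\operatorname{sign}\xi=\chi$. Suppose further that $\|z\|\le4nY$, $\|q\|\le1/\nu$, and $\operatorname{sign}q_i=\chi_i$ for $i\le n$. If a sum $e$ of $z$-subgradients of the terms of $L_{\rm lock}$ has $\|e\|\le1/\nu$, then $f(z)\le\min f+2\nu^{-2}$.

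*Proof of Theorem 3.1, finite version.* Take $L=L_{\rm lock}+L_{\rm net}$. Wherever $L\le{\rm poly}$, Proposition 3.3(i) gives $\|q\|\le4^{-\nu}{\rm poly}$, and hence $\|z\|\le{\rm poly}$. At such points,
$$L={\rm const}+f(z)+L_{\rm net}\pm2^{-\nu}.$$
Therefore $L_*={\rm const}+\min f\pm2\nu^{-2}$, and (b) follows from Lemma 3.4.

Along a flow, $z^\top\dot z\le-\|z\|^2+3nY\|z\|$. So after time $\max\{\nu,t_a\}$ we have $\|z\|\le4nY$ and $L\le{\rm poly}$. As long as $L>L_*+1/\nu$, Lemma 3.4 gives $\|\dot z\|>1/\nu$ almost everywhere in each hint interval. Each such interval then lowers $L$ by at least $\nu^{-2}$. This can happen only polynomially many times, which proves (a). ∎

### 3.2 Losses with a Lipschitz gradient

When the gradient is Lipschitz, an exponentially small hint exerts an exponentially small force, so the lock must amplify it. Add a weight $w_a=Ra$, let $\zeta$ be uniform on $[-4,4]$, and define
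$$\begin{aligned}L_{\rm lock}={}&\tfrac{R^2}2(a-1)^2+\sum_{i=1}^n\mathbb E\Big(\tfrac12(\xi_i+q_i-\zeta a)^2-8|\xi_i+q_i-\zeta a|\Big)\\&+\tfrac12(n-\tfrac14)(h+q_{n+1})^2+\tfrac M2\sum_k\sigma(A_k)^2+\tfrac12\sigma(h-a)^2 .\end{aligned}\tag{3}$$
The polynomially bounded integers $M$ and $R$ are chosen below. At $a=1$, this equals, up to a constant,
$$f(z;q)=\sum_{i=1}^nV(\xi_i+q_i)+\tfrac12(n-\tfrac14)(h+q_{n+1})^2+\tfrac M2\sum_k\sigma(A_k)^2+\tfrac12\sigma(h-1)^2 .$$
Here $V(t)=-t^2/2$ for $|t|\le4$, and $V(t)=t^2/2-8|t|+16$ otherwise.

**Lemma 3.5.** One can choose $M,\,1/c\le{\rm poly}$ so that the following hold.

(i) $|\min f(\cdot\,;0)+\frac16|\le\nu^{-2}$, and $f(z;0)\le-\frac1{10}$ implies $\operatorname{sign}\xi=\chi$.

(ii) If $\|z\|\le20n$, $0\le\delta\le c$ and $f(z;0)\ge-\frac16+\nu^{-2}$, then
$$\|\nabla_zf(z;\delta z^*)\|\ge c\,(\|z\|+\delta).$$

The case $\delta=0$ shows that a trajectory either succeeds or becomes exponentially close to the origin. The case $\delta>0$ shows that it cannot remain there throughout a hint interval. Appendix B derives the smooth version of Theorem 3.1 from these two facts.

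## 4 Generalization to gradient descent

In this section, $L$ is any function on $\mathbb R^d$ that is bounded below.

**Theorem 4.1 (Transfer of global convergence).** Let $T,r,\beta>0$, $0<\eta\le1/\beta$, and $0<\varepsilon<\Delta:=L(w_0)-L_*$. Put
$$t_*=\frac{8T^2\Delta}{r^2}+6T\log\frac\Delta\varepsilon+\eta,\qquad S=\big\{v:L(v)\le L(w_0),\ \|v-w_0\|\le\sqrt{2\Delta t_*}\big\}.$$
Suppose the following on the closed ball of radius $r$ around each $v\in S$.

(H1) $L$ is $C^2$, $\|\nabla^2L\|\le\beta$, and $\|\nabla^2L-\nabla^2L(v)\|\le1/(2T)$.

(H2) Every gradient flow started in the ball satisfies $L(w(T))\le L_*+\varepsilon$.

Then gradient descent from $w_0$ reaches $L\le L_*+2\varepsilon$ within $t_*/\eta$ steps.

If the Hessian is $\alpha$-Hölder with constant $\rho$, the last inequality in (H1) holds with $r=(2\rho T)^{-1/\alpha}$. For $\alpha=1$ and $\eta=1/\beta$, the number of steps is at most
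$$32\beta\rho^2T^4\Delta+6\beta T\log(\Delta/\varepsilon)+1 .$$

The proof compares each iterate with its own flow, which is chosen to move slowly. We find that flow by the classical Lyapunov–Perron method.

**Lemma 4.2.** Suppose (H1) and (H2) hold around $v$, and $g=\nabla L(v)$ has $\|g\|\le r/(2T)$. Then
$$L(v)\le L_*+\varepsilon+3T\|g\|^2 .$$

*Proof.* Let $H=\nabla^2L(v)$. Let $P_+$ and $P_-$ project onto its nonnegative and negative eigenspaces. Write $\nabla L(v+u)=g+Hu+N(u)$. On the ball $\|u\|\le2T\|g\|$, the map $N$ is $1/(2T)$-Lipschitz and $\|N\|\le\|g\|$. Consider the equation
$$u(t)=-\int_0^te^{-(t-s)H}P_+\big(g+N(u(s))\big)ds+\int_t^Te^{-(t-s)H}P_-\big(g+N(u(s))\big)ds .$$
Both kernels have norm at most one. The right side therefore maps continuous paths in this ball to such paths, and contracts the uniform distance by $1/2$. Its fixed point satisfies $\dot u=-\nabla L(v+u)$ and $P_-u(T)=0$. In particular, $u(T)^\top Hu(T)\ge0$. By (H2) and Taylor's formula,
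$$L_*+\varepsilon\ge L(v+u(T))\ge L(v)-2T\|g\|^2-\frac{(2T\|g\|)^2}{4T}=L(v)-3T\|g\|^2.\qquad∎$$

*Proof of Theorem 4.1.* Put $g_k=\nabla L(w_k)$. As long as (H1) applies along a step, $L(w_k-sg_k)\le L(w_k)-s\|g_k\|^2/2$ for $0\le s\le\eta$. By Cauchy–Schwarz, the polygonal path of the iterates has length at most $\sqrt{2\Delta t_*}$ up to time $t_*$. By continuity it stays in $S$.

A step with $\|g_k\|>r/(2T)$ lowers $L$ by more than $\eta r^2/(8T^2)$. There are at most $8T^2\Delta/(\eta r^2)$ such steps. At every other step, Lemma 4.2 gives
$$L(w_{k+1})-L_*-\varepsilon\le\Big(1-\frac\eta{6T}\Big)\big(L(w_k)-L_*-\varepsilon\big).$$
Hence $\lceil(6T/\eta)\log(\Delta/\varepsilon)\rceil$ steps of this kind suffice. ∎

Theorems 3.1 and 4.1 locate the threshold. In the smooth version with $a$ frozen and $w_0=0$, the quantities $\beta$, $T$ and $\Delta$ are polynomial, and (H2) holds throughout a ball of exponential radius. The gradient is piecewise affine, so polynomially many descent steps with a rational step size can be computed exactly in polynomial time. By Corollary 3.2, the Hölder condition cannot be replaced by a bound on the Hessian alone, unless NP = RP.

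Convergence theorems often exclude a thin set of initializations, such as the stable manifolds of saddles. For these there is a second-order variant.

**Proposition 4.3.** Suppose the Hessian is $\rho$-Lipschitz within distance $4\delta$ of $v$, where $16\rho\delta T\le1$. Suppose at least one flow started within distance $\delta$ of $v$ has $L(w(T))\le L_*+\varepsilon$. If $\|\nabla L(v)\|\le\delta/T$ and $\nabla^2L(v)\succeq-I/(4T)$, then $L(v)\le L_*+\varepsilon+8\delta^2/T$.

*Proof.* On the larger ball, $\nabla^2L\succeq-I/(2T)$. So $u=w-v$ satisfies $\frac d{dt}\|u\|\le\delta/T+\|u\|/(2T)$, which keeps $\|u\|\le2\sqrt e\,\delta<4\delta$ until time $T$. Taylor's formula gives $L(w(T))\ge L(v)-8\delta^2/T$. ∎

If $T$ grows like $\log(1/\delta)$, an inverse-polynomial $\delta$ is admissible. For losses with Lipschitz gradient and Hessian, perturbed gradient descent finds such a point $v$ in polynomially many steps with high probability (Jin et al. 2017).

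## 5 Conclusion

With a Hölder Hessian and a guarantee that is uniform over initializations, it is enough to study gradient flow, up to polynomial factors. With only a Lipschitz gradient, the flow of one ReLU neuron can solve problems that no efficient algorithm solves, unless NP = RP.

**Limitation and future work.** The hard instances are worst-case, and their inputs use polynomially many exact bits. Their labels are not realizable, as is necessary, since realizable finite instances reduce to linear programming. Theorem 3.1 gives near-optimal loss rather than convergence of the weights, because one weight keeps drifting at an exponentially small speed. We do not know whether a version holds from all of $\mathbb R^d$ under a cryptographic assumption. Finally, Theorem 4.1 needs a guarantee near the whole set $S$, and does not apply to a rate proved for one initialization scheme only.

## A Proof of Proposition 3.3

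A *ReLU sum* is a finite sum of terms $\pm\sigma(\ell)$, with $\ell$ affine and rational. We first compute $z^*$ by a triangular system of ReLU sums. We then make the computation restart periodically, and finally realize it as a gradient flow.

Three ideas here are borrowed. Computing with a triangular system whose registers are filled and then cleared is due to Kawamura (2010), in the spirit of Bennett (1973). Iterated tent maps are familiar from Telgarsky (2016). Suppressing feedback in a symmetric system by separating scales appears in Šíma and Orponen (2003). Kawamura's vector field has exponentially many pieces along the time axis. Ours has only polynomially many ReLUs, so it must generate its own oscillations.

### A.1 Exhaustive search in unit time

**Lemma A.1.** One can construct in polynomial time ReLU sums $g_j(s,u_1,\dots,u_{j-1})$, with $g_j(s,0)=0$ for $s\le0$, such that the solution of
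$$u_j'=g_j(s,u),\qquad u(0)=0,$$
has a block $o\in\mathbb R^{n+1}$ of coordinates with $\int_0^1o\,ds=\delta_0z^*$ for some $\delta_0\in[1/8,1]$.

*Proof.* Convolve $\sigma(t)-\sigma(t-1)$ with the triangular probability density on $[-1/8,1/8]$, and call the result $\Phi$. It is nondecreasing and $C^2$, and $\Phi(t)=t$ on $I=(1/8,7/8)$. Define
$$F(t)=\Phi(8t-2)-\Phi(8t-5),\qquad G(t)=F(4t-\tfrac32).$$
Both functions take values in $[0,1]$ and have compact support in $I$, and $F''$ and $G''$ are ReLU sums. The set $F^{-1}(I)$ consists of two intervals, on which $F'=8$ and $F'=-8$. The support of $G$ lies between them, and $\int G=3/32$.

Let $F_k$ be the $k$-th iterate of $F$, with $F_0(s)=s$. Put $d_k=8^{-k}F_k'$ and $p_k=G\circ F_k$. Call the components of $F_k^{-1}(I)$ the *level-$k$ intervals*. By induction:

- $F_k$ maps each level-$k$ interval affinely onto $I$, with $d_k=\pm1$.
- Each level-$k$ interval contains two level-$(k+1)$ intervals. We have $d_{k+1}=1$ on the first and $d_{k+1}=-1$ on the second.
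- Between these two, $p_k$ has one pulse of area $m_k=\frac3{32}8^{-k}$. It vanishes outside the level-$k$ intervals.

In particular, $(d_1,\dots,d_n)$ takes each value in $\{\pm1\}^n$ on exactly one level-$n$ interval.

For $H\in\{F,G\}$ we have the identity
$$(H\circ F_k)''=64^kH''(F_k).$$
On a level-$k$ interval it holds because $F_k$ is affine. Elsewhere $F_k$ lies outside the support of $H$, and both sides vanish. Thus the functions $d_k,F_k,p_k',p_k$, for $1\le k\le n+1$, solve a triangular system of ReLU sums with zero initial values.

Write $l_1,l_2,l_3$ for the literals of a clause evaluated at $(d_1,\dots,d_n)$. Add the equations
$$W'=\frac{d_{n+1}p_{n+1}}{m_{n+1}}\sum_{\rm clauses}[-l_1-l_2-l_3-3\ge0],$$
$$o_i'=\frac{d_ip_n}{m_n}[-W\ge0]\quad(i\le n),\qquad o_{n+1}'=\frac{p_n}{m_n}[-W\ge0].$$
In each level-$n$ interval, $W$ rises to the number of violated clauses, keeps that value during the pulse $p_n$, and returns to zero. So $o$ changes only in the interval belonging to $\chi$. It follows that $o=o_{n+1}z^*$, where $o_{n+1}$ increases from $0$ to $1$ within $I$. This gives the stated integral.

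It remains to express the last equations by ReLU sums. The identity
$$p\,[\ell\ge0]=\sigma(\ell+p)-\sigma(\ell)$$
holds if $p=0$, or if $p\in[0,1]$ and $\ell$ is an integer. For $d=\pm1$ and $\ell\le0$, we also have
$$d\,[\ell\ge0]=[\ell+d-1\ge0]-[\ell-d-1\ge0].$$
These conditions hold wherever the relevant pulse is nonzero. Substituting gives ReLU sums that agree with the equations along our solution and vanish when the pulses vanish. ∎

### A.2 Restarting the search

**Lemma A.2.** Consider $\dot U_j=-\omega_jU_j+G_j(t,U_{<j})$, where $\omega_j\ge1$ and each $G_j$ is $\Lambda$-Lipschitz in each state variable, with $\Lambda\ge1$. Put $|U|_*=\sum_j(4\Lambda)^{-j}|U_j|$. If $U$ is a solution and $\tilde U$ satisfies the system with residual $e(t)$, then
$$\tfrac d{dt}|\tilde U-U|_*\le-\tfrac12|\tilde U-U|_*+|e|_* .$$

*Proof.* Sum the scalar inequalities and use $\sum_{j>i}\Lambda(4\Lambda)^{i-j}\le1/3$. ∎

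Let $k=3\nu$, $\operatorname{tent}(t)=1-|2t-1|$, and $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$. Suppose an input $\vartheta_0(t)\in[0,1]$ drifts so that
$$0.9\gamma\le2^k\dot\vartheta_0\le1.1\gamma.\tag{4}$$
It drives the triangular system
$$\begin{aligned}
\dot\vartheta_j&=\omega\big(\operatorname{tent}(\vartheta_{j-1})-\vartheta_j\big),\qquad 1\le j\le k,\\
\dot b&=-b+\operatorname{clip}\big(\tfrac12+\omega(\vartheta_k-\tfrac12)\big),\qquad \hat s:=(2b-1)/\tau,\\
\dot u_j&=-u_j+g_j(\hat s,u)/\tau,\\
\dot Q_i&=-Q_i+\big(\sigma(K(1-\hat s)+o_i)-\sigma(K(1-\hat s)-o_i)\big)/(2\tau).
\end{aligned}\tag{5}$$
The *reference solution* starts with $\vartheta_j=\operatorname{tent}^j(\vartheta_0)$ and all other variables zero.

**Lemma A.3.** One can choose $1/\tau,K\le2^{\rm poly}$ and $1/\gamma,\omega\le{\rm poly}$ so that the reference solution is bounded by $2^{\rm poly}$ and has the following property. Every interval of length $3/\gamma$ after time $3/\gamma$ contains an interval $[t_1,t_1+1]$ on which
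$$\|Q(t)-\delta_0e^{-(t-t_1)}z^*\|\le2^{-\nu-1}.$$

*Proof.* We choose $\tau$, $K$, $\gamma$, $\omega$ in this order, with $\gamma\le1/(2k)$ and $\omega\ge50/\gamma$.

*The clock.* Let $e_j=\sup_t|\vartheta_j-\operatorname{tent}^j(\vartheta_0)|$. The first equation gives $e_j\le2e_{j-1}+2^j\sup\dot\vartheta_0/\omega$. Hence $e_k\le1.1k\gamma/\omega\le1/\omega$. The function $\operatorname{tent}^k(\vartheta_0)$ travels back and forth across $[0,1]$ at speed between $0.9\gamma$ and $1.1\gamma$. So the clip term alternates between low phases, where it equals $0$, and high phases, where it equals $1$. Each complete phase lasts at least $1/(2\gamma)$, each transition at most $1/10$, and each cycle at most $2.3/\gamma$.

*Bounds.* Since $b\in[0,1]$, we have $|\hat s|\le1/\tau$. Comparing $u$ with zero in Lemma A.2 gives $\|u\|\le B_1\le2^{\rm poly}$, where $B_1$ does not depend on $K$, $\gamma$ or $\omega$. Put $K=B_1/\tau$. The forcing of $Q_i$ always lies between $0$ and $o_i/\tau$, so $\|Q\|\le2^{\rm poly}$. It equals $o_i/\tau$ when $\hat s\le1-\tau$, and vanishes when $\hat s\ge1+\tau$.

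*Reset.* One time unit into a complete low phase, $\hat s\le0$. This remains true until $b$ crosses $1/2$, at a time $t_0$ within one unit of the start of the next high phase. While $\hat s\le0$, the last two equations have the solution $(u,Q)=0$. By Lemma A.2, a sufficiently small inverse-polynomial $\gamma$ gives $\|(u,Q)(t_0)\|\le\tau$.

*Search.* Let $O(\cdot)$ hide factors $2^{\rm poly}$ independent of $\tau$. For $s\in[0,2]$,
$$\hat s(t_0+\tau s)=(1-e^{-\tau s})/\tau=s+O(\tau),\qquad \frac{du_j}{ds}=g_j(\hat s,u)-\tau u_j .$$
By induction on $j$, the vector $u$ is within $O(\tau)$ of the solution in Lemma A.1. Indeed, each of the polynomially many stages multiplies the error by at most $2^{\rm poly}$. At $t_1=t_0+2\tau$ we obtain $Q=\delta_0z^*+O(\tau)$. For the rest of the high phase, $\hat s\ge1+\tau$, so $\dot Q=-Q$. It remains to take $\tau$ small enough. ∎

### A.3 Realization as a gradient flow

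List the variables of (5) as $U_1,\dots,U_N$. Introduce a weight $w_\vartheta$, and put $\vartheta_0=\frac12+2^{-\nu-2}w_\vartheta$. Replace each constant term in (5) by the same multiple of a new variable $U_0$, with $\dot U_0=1-U_0$ and reference value $1$. The other equations take the form
$$\dot U_j=-\omega_jU_j+\sum_m\epsilon_{jm}\sigma(\ell_{jm}),\qquad\epsilon_{jm}=\pm1,\quad\omega_j\in\{1,\omega\},$$
where $\ell_{jm}$ is linear in $w_\vartheta,U_0,\dots,U_{j-1}$. We take $\omega$ to be a perfect square.

For a small $\lambda>0$, the remaining new weights are $w_j=\lambda^{2j+1}U_j$, for $0\le j\le N$. Set
$$\mu=4\gamma\nu\,4^{-\nu},\qquad\kappa=\lambda^{4N+4},\qquad q=\kappa Q,$$
$$L_{\rm net}=\tfrac12(\mu w_\vartheta-\tfrac1\nu)^2+\tfrac12(w_0-\lambda)^2+\tfrac12\sum_{j\ge1}\omega_jw_j^2+\tfrac12\sum_{j\ge1,\,m}\sigma\Big(\lambda^{2j}\big(\ell_{jm}-\epsilon_{jm}\lambda^2U_j\big)\Big)^2 .$$
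From now on, $O(\cdot)$ hides factors $2^{\rm poly}$ independent of $\lambda$. As forms in the weights, the inputs in the last sum have coefficients $O(\lambda)$. The data are therefore polynomially bounded, and (i) holds when $\lambda$ is small.

By (1), $\|w(t)\|=O(1)$ for $t\le2^\nu$. Hence
$$\dot w_\vartheta=\mu(1/\nu-\mu w_\vartheta)+O(\lambda).$$
On this time interval it follows that $|w_\vartheta|\le2^\nu+1$, that $\mu|w_\vartheta|\le0.01/\nu$, and that (4) holds.

The sample indexed by $(j,m)$ contributes exactly $\epsilon_{jm}\sigma(\ell_{jm}-\epsilon_{jm}\lambda^2U_j)$ to $\dot U_j$. For $i<j$, it contributes $O\big(\lambda^{4(j-i)-2}(1+\|U\|)\big)$ to $\dot U_i$. The lock contributes $O(\kappa\lambda^{-4N-2})=O(\lambda^2)$ to each equation. So $U$ satisfies the triangular system with residual $O(\lambda^2(1+\|U\|))$.

Let $\bar U$ be the reference solution driven by the same input $\vartheta_0(t)$. For small $\lambda$, Lemma A.2 gives
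$$\tfrac d{dt}|U-\bar U|_*\le-\tfrac14|U-\bar U|_*+O(\lambda^2).$$
Initially $\|U\|=O(\lambda^{-2N-1})$. Therefore $U-\bar U=O(\lambda^2)$ after a time $t_a\ge3/\gamma$ that is polynomial in $\nu$ and $\log(1/\lambda)$. From then on, $L_{\rm net}\le\frac12(1.01/\nu)^2+O(\lambda^2)$.

Choose $\lambda=2^{-\rm poly}$ small enough. Lemma A.3 now gives (ii) and (iii), with $\Gamma=3/\gamma$, $\delta=\kappa\delta_0$, and $B$ equal to one plus the bound on the reference solution. ∎

## B Proofs for the locks

### B.1 Proof of Lemma 3.4

Let $f_\chi$ be $f$ with $|\xi_i|$ replaced by $\chi_i\xi_i$. It is 1-strongly convex, it satisfies $f\le f_\chi$, and $f_\chi(z^*/4)=-(n+1)/32\le-1/16$.

If $f(z)<0$, then $\|z\|<4nY$. Raise $h$ until $z$ enters $\mathcal C$, which happens by $h=6nY$. Along the way, the derivative of $f$ in $h$ is at most $7nY-M<0$, and $\xi$ is unchanged. On $\mathcal C$, the inequality $f<0$ forces $\|\xi\|_1>(n-\frac14)h$, so every $|\xi_i|>\frac34h$. By (2), $\operatorname{sign}\xi=\chi$. This also shows that $\min f=\min f_\chi$.

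Now let $e$ be as in the statement. If $z\notin\mathcal C$, the $h$-component of $e$ is at most $5nY-M<-1$. Hence $z\in\mathcal C$.

If $h=0$, then $z=0$. If $h>0$, the subgradients of the cone terms are orthogonal to $z$, so
$$e^\top z\ge Y\big((n-\tfrac14)h-\|\xi\|_1\big)-\|q\|\|z\| .$$
Since $\|z\|\le Yh$, every $|\xi_i|\ge(\frac34-\frac2\nu)h$, and (2) gives $\operatorname{sign}\xi=\chi$.

In both cases, $\operatorname{sign}(\xi_i+q_i)=\chi_i$ and $f(z)=f_\chi(z)$. Thus $e-(q_1,\dots,q_n,0)$ is a subgradient of $f_\chi$ of norm at most $2/\nu$. Strong convexity gives $f(z)\le\min f+2\nu^{-2}$. ∎

### B.2 Proof of Lemma 3.5

Write $\Pi=\frac M2\sum_k\sigma(A_k)^2$. Raising $h$ by $\max_k\sigma(A_k)$ moves any point into $\mathcal C$ without changing $\xi$. On $\mathcal C$, define the nonnegative quantities
$$D_1=nh-\chi^\top\xi,\qquad D_2=nh^2-\|\xi\|^2 .$$

(i) We have $f(\frac43z^*;0)=-\frac16$. If $f(z;0)<0$, then $V\ge-16$ gives $\Pi\le16n$, and also $\|z\|\le Cn$. Move $z$ into $\mathcal C$, over a distance at most $\sqrt{32n/M}$. Since $V(t)\ge-t^2/2$, the original value of $f$ is at least
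$$\tfrac12D_2-\tfrac18h^2+\tfrac12\sigma(h-1)^2-\nu^{-2}$$
when $M$ is large. This is at least $-\frac16-\nu^{-2}$. If it is at most $-\frac1{10}$, then $h>0$ and $D_2\le h^2/4$. So every $|\xi_i|\ge\frac{\sqrt3}2h$, and (2) applies.

(ii) Put $m=\|z\|+\delta$ and $e=\nabla_zf(z;\delta z^*)$, and suppose that $\|e\|<cm$. The $h$-component of $e$ gives $\sum_k\sigma(A_k)\le Cnm/M$. Hence $z$ is within $Cnm/M$ of $\mathcal C$, and
$$z^\top\nabla\Pi=2\Pi\le Cn^2m^2/M,\qquad z^{*\top}\nabla\Pi\le0 .$$
The gradient of $f-\Pi$ is $Cn$-Lipschitz, so in these remaining terms we may replace $z$ by the nearby point of $\mathcal C$. We use $\approx$ and $\lesssim$ for relations that hold up to $\epsilon m$ between linear quantities, and up to $\epsilon m^2$ between quadratic ones. Here $\epsilon=n^{C}(c+1/M)\,C$ can be made any prescribed inverse polynomial.

Put $E=\frac14(h+\delta)-\sigma(h-1)$. Since $tV'(t)\ge-t^2$ and $V'$ is 1-Lipschitz, we have $e^\top z\gtrsim D_2-hE$. If $h>2$, then $E\le-\frac14$, which contradicts $e^\top z\approx0$ because $m\le21n$. So $h\le2$, and all arguments of $V$ lie in its quadratic range. Computing $e^\top z$ and $e^\top z^*$ now gives
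$$D_2+\delta D_1\approx hE,\qquad E\lesssim D_1.\tag{6}$$
Since $D_1\le2nh$ and $\|z\|\lesssim\sqrt{n+1}\,h$, the second relation implies $m\le Cnh$. The errors are therefore also small relative to $h$ and $h^2$.

Suppose some $|\xi_i|\le\frac34h$. Then $D_2\ge\frac7{16}h^2$ and $D_1\ge\frac14h$, so $D_2+\delta D_1-hE\ge\frac3{16}h^2$. This contradicts (6).

Hence $\operatorname{sign}\xi=\chi$ by (2), and
$$D_2=\sum_i(h-|\xi_i|)(h+|\xi_i|)\ge\tfrac74hD_1 .$$
By (6), $\frac74D_1\lesssim E\lesssim D_1$, so $D_1\approx0$ and $E\approx0$. The latter forces $h>1$, and then $h\approx\frac43$ because $\delta\le c$. Thus $z\approx\frac43z^*$. As $\Pi\approx0$, we obtain $f(z;0)<-\frac16+\nu^{-2}$, contrary to the hypothesis. ∎

### B.3 Proof of Theorem 3.1, smooth version

Fix $M$ and $c$ from Lemma 3.5. We then choose a large $R\le{\rm poly}$, and finally a large perfect square $\Theta\le{\rm poly}$. Apply Proposition 3.3 to the lock $\Theta L_{\rm lock}$, and put
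$$L=L_{\rm lock}+L_{\rm net}/\Theta .$$
We follow the flow of $\Theta L$, which differs from that of $L$ by a polynomial change of time. The proof also applies with $a$ frozen at $1$, by omitting the estimates on $a$.

*Smoothness.* For $a>0$, the function $\mathbb E|t-\zeta a|$ equals $(t^2+16a^2)/(8a)$ when $|t|\le4a$, and $|t|$ otherwise. Its gradient is $C$-Lipschitz on $\{a\ge1/2\}$. Every other term of $L$ is a quadratic or a squared ReLU with polynomially bounded coefficients.

*Proof of (b).* Each expectation in (3) is at least $-32$, and the other terms are nonnegative. Compare with the point where $a=1$ and all other weights vanish. This shows that $L\le L_*+1$ implies
$$|a-1|\le Cn/R,\qquad\|q\|\le2^{-\nu},\qquad\|z\|\le Cn .$$
Wherever these bounds hold, a large $R$ gives
$$L={\rm const}+f(z;0)+L_{\rm net}/\Theta\pm\nu^{-2}.\tag{7}$$
So $L_*={\rm const}-\frac16\pm3\nu^{-2}$, and (b) follows from Lemma 3.5(i).

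*Proof of (a).* As a function of $(z,w_a)$, with $\|q\|\le1$, the lock is a 2-homogeneous function bounded below by $\frac38\|(z,w_a)\|^2$, plus a $CR$-Lipschitz function. Hence $\|(z,w_a)\|\le CR$ after time $C\nu$. Then $\dot a=\Theta(1-a\pm Cn/R)$, so $|a-1|\le Cn/R$ after a further time $\nu$. From then on,
$$z^\top\dot z\le\Theta\big(-\tfrac34\|z\|^2+10n\|z\|\big),$$
and after another $C\nu$ we have $\|z\|\le20n$. We work after this time and after $t_a$.

Suppose $L>L_*+1/\nu$ throughout the polynomially long period considered below. By (7), Lemma 3.5(ii) applies. For a constant $\delta\in[0,c]$, put $\varphi_\delta=f(z;\delta z^*)$. There is $P\le{\rm poly}$, independent of $\Theta$, with $|\varphi_\delta|\le P(\|z\|+\delta)^2$.

If $\|q-\delta z^*\|\le\iota$, then
$$\|\dot z/\Theta+\nabla_zf(z;\delta z^*)\|\le n\iota+C|a-1|(\|z\|+\|q\|).$$
For large $R$, this is at most $\frac c2(\|z\|+\delta)$ whenever $\|z\|+\delta\ge Cn\iota/c$. Under that condition,
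$$\dot\varphi_\delta\le-\tfrac12\Theta c^2(\|z\|+\delta)^2\le-\Theta c'\big(|\varphi_\delta|+\delta^2\big),\qquad c'=\frac{c^2}{2(P+1)}.\tag{8}$$
The numbers $B_2,\dots,B_5$ below are at most $2^{\rm poly}$, and do not depend on $\Theta$ or $\kappa$.

*Step 1: the value stays near zero.* Take $\delta=0$ and $\iota=B\kappa$. Then (8) holds whenever $\|z\|\ge B_2\kappa$, where $B_2=CnB/c$. In particular, it holds whenever $|\varphi_0|\ge B_3\kappa^2$, where $B_3=PB_2^2$. So $\varphi_0\le B_3\kappa^2$ from some time $t_b\le{\rm poly}$ onward. If $\varphi_0$ ever reaches $-B_3\kappa^2$, then (8) drives it below $-1$ in polynomial time, which is impossible. Hence
$$|\varphi_0|\le B_3\kappa^2\quad\text{on }[t_b,\,t_b+\Gamma+1].$$

*Step 2: the weights stay near zero.* We may take $P$ large enough that $\|\dot z\|\le\Theta P\|z\|$ when $\|z\|\ge B_2\kappa$. Suppose $\|z(t)\|=\varrho\ge3B_2\kappa$ at some $t\in[t_b,t_b+\Gamma]$. Then $\|z\|\ge\varrho/3$ for the next $1/(\Theta P)$ units of time. By (8), $\varphi_0$ falls by at least $c^2\varrho^2/(18P)$ during that time. Step 1 therefore gives $\|z\|\le B_4\kappa$ on $[t_b,t_b+\Gamma]$.

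*Step 3: a hint rules this out.* The interval $[t_b,t_b+\Gamma]$ contains a hint interval, with some $\delta\in[\kappa/8,\kappa]$. On its initial part of length $c/(Cn^2)$, the deviation $\iota$ of $q$ from $\delta z^*$ is small enough that (8) holds for every $z$. By Step 2, $|\varphi_\delta|\le B_5\delta^2$ there. But (8) forces $\varphi_\delta$ out of this range within time
$$\frac{2\log(1+B_5)}{\Theta c'} .$$
For a sufficiently large polynomial $\Theta$, this is less than $c/(Cn^2)$, a contradiction.

Thus $L\le L_*+1/\nu$ at some polynomially bounded time. Since $L$ is nonincreasing, (a) follows. ∎
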